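# Fairness Gerrymandering by Bayes-Optimal Classifiers: Sharp Bounds for Multiple Sensitive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness for several sensitive features is often enforced one feature at a time. We determine how much disparity the resulting Bayes-optimal classifier can create among the intersections of these features. Suppose the unconstrained Bayes classifier misses the required marginal rates by $\Delta$, and the optimal correction moves the intersectional rates by $\varepsilon$ on average. For independent features whose categories have probability at least $1/q$, we prove $\Delta\ge r^{-O(r)}$ with $r=q\log(1/\varepsilon)$, for small $\varepsilon$. The bound holds for any number of features, needs no margin condition, and is sharp jointly in $q$ and $\varepsilon$. Two independent features always give $\varepsilon=O(\sqrt\Delta)$, whereas three can give constant $\varepsilon$ with $\Delta=2^{-\Theta(q)}$. We also obtain matching bounds for dependent binary features. The guarantees cover Demographic Parity, Equal Opportunity, Predictive Equality and Accuracy Parity, under both mean difference and mean ratio. For uniform binary features, our argument gives the optimal quantitative form of Chow's theorem on threshold functions.

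## 1 Introduction

Classifiers used in lending, hiring and criminal justice must often be fair with respect to several sensitive features, such as race, gender and age. *Intersectional* fairness constrains every combination of their values. Since there are exponentially many combinations, a common substitute is to constrain each feature separately. We call this *marginal* fairness; it is also known as independent group fairness (Yang et al., 2020).

Marginal constraints can overlook a disparity between intersections, a failure that Kearns et al. (2018) named *fairness gerrymandering*. A more serious concern is that the constraints may create the disparity. If the most accurate classifier already treats all intersections almost equally, must the most accurate marginally fair classifier do so too?

The theory of Bayes-optimal fair classification describes the form of this classifier (Menon and Williamson, 2018; Xian and Zhao, 2024). For multiple sensitive features, Yang, Huang and Chang (2025) show that each feature contributes one additive term to a threshold correction. Their description does not bound the effect of the correction on the intersections. We give such bounds, summarized in Table 1.

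| Sensitive features | Smallest violation $\Delta$ that can cause displacement $\varepsilon$ | Result |
|---|---|---|
| Any number, independent, $q$ equally likely categories | $r^{-\Theta(r)}$, with $r=q\log(1/\varepsilon)$ | Theorems 1, 2 |
| Two, independent | at least $\varepsilon^2/36$ | Theorem 3 |
| Three, independent, $q$ equally likely categories | $2^{-\Theta(q)}$, for constant $\varepsilon$ | Theorems 3, 4 |
| $K$ binary, dependent with overlap | $K^{-\Theta(\log(1/\varepsilon))}$, for large $K$ | Theorem 4 |
| $K$ binary, arbitrary dependence | $K^{-(1/2+o(1))K}$, for constant $\varepsilon$ | Theorem 4 |

*Table 1: Worst-case effect of marginal fairness on intersections, for small $\varepsilon$.*

Our contributions are the following.

- We prove that a small marginal correction moves the intersectional rates only slightly, however many independent features there are. We determine the dependence on $q$ and $\varepsilon$ up to a constant in the exponent.
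- We show that two and three features behave very differently, and we quantify the effect of dependence between features.
- We improve the quantitative Chow theorem of De et al. (2014) from $\varepsilon^{O(\log^2(1/\varepsilon))}$ to the optimal $\varepsilon^{O(\log\log(1/\varepsilon))}$ (Appendix B).

Appendix A discusses related work, and Appendix C contains the proofs.

## 2 Background and Notation

### 2.1 Binary Classification

Let $Y\in\{0,1\}$ be the label and $X$ the non-sensitive features. Let $A=(A_1,\dots,A_K)$, $K\ge2$, be the sensitive features, where $A_k$ has $q_k\ge2$ categories. A value $a$ of $A$ is called a *cell*. We work in the attribute-aware setting: a classifier predicts $\hat Y=1$ with probability $f(X,A)$.

Let $\eta=P(Y=1\mid X,A)$. For a cost $c\in(0,1)$, the risk is
$$R(f)=(1-c)P(\hat Y=0,Y=1)+cP(\hat Y=1,Y=0).$$
We assume $P(\eta=c)=0$. The unconstrained Bayes classifier $f_0=\mathbb 1[\eta>c]$ is then unique, and
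$$R(f)-R(f_0)=E_P\big[|\eta-c|\,|f-f_0|\big].\tag{1}$$

### 2.2 Fairness with Multiple Sensitive Features

Each fairness notion specifies a cell rate $\rho_a(f)$ and a law $\pi$ on cells.

| Notion | $\rho_a(f)$ | $\pi$ |
|---|---|---|
| Demographic Parity (DP) | $P(\hat Y=1\mid A=a)$ | law of $A$ |
| Equal Opportunity | $P(\hat Y=1\mid A=a,Y=1)$ | law of $A$ given $Y=1$ |
| Predictive Equality | $P(\hat Y=1\mid A=a,Y=0)$ | law of $A$ given $Y=0$ |
| Accuracy Parity | $P(\hat Y\ne Y\mid A=a)$ | law of $A$ |

*Table 2: The fairness notions considered.*

We set $\rho_a=0$ when $\pi(a)=0$. For functions of the cell, $\mathbb E$ and $\|\cdot\|_2$ refer to $\pi$. We assume $p_{kj}=\pi(A_k=j)>0$. The *overall rate* and the *marginal gaps* are
$$\bar\rho(f)=\mathbb E\rho_A(f),\qquad D_{kj}(f)=\mathbb E[\rho_A(f)\mid A_k=j]-\bar\rho(f).$$
The worst and the average intersectional disparity are
$$\mathrm{MD}(f)=\max_{a:\,\pi(a)>0}|\rho_a(f)-\bar\rho(f)|,\qquad I(f)=\mathbb E|\rho_A(f)-\bar\rho(f)|.$$

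The features are *$\alpha$-independent* if they are independent under $\pi$ and all $p_{kj}\ge\alpha$. They have *$\alpha$-overlap* if every category of every feature has conditional $\pi$-probability at least $\alpha$ given all the other features. In both cases $0<\alpha\le1/2$. Logarithms are natural unless a base is shown.

## 3 General Marginal Fairness Constraints

### 3.1 Violation and Displacement

Marginal fairness with mean difference tolerance $\delta$ is the problem
$$\min_f\{R(f): |D_{kj}(f)|\le\delta\text{ for all }k,j\}.\tag{2}$$
We treat a more general form.

**Definition 1 (Marginal Specification).** Given a number $\rho^*$ and closed intervals $J_{kj}$, let $f^*$ be any solution of
$$\min_f\{R(f): \bar\rho(f)=\rho^*,\ D_{kj}(f)\in J_{kj}\text{ for all }k,j\}.\tag{3}$$

A solution of (2) solves (3) with $J_{kj}=[-\delta,\delta]$ and $\rho^*$ equal to its own overall rate. The same is true for the symmetrized mean ratio constraint of Yang, Huang and Chang (2025), with $J_{kj}=[-(1-\delta)\rho^*,(1-\delta)(1-\rho^*)]$. One may also fix $\rho^*$ in advance, as when the number of positions is fixed.

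**Definition 2 (Violation and Displacement).** Let $u(a)=\rho_a(f^*)-\rho_a(f_0)$. The *displacement* $\varepsilon$ and the *violation* $\Delta$ are given by
$$\varepsilon=\mathbb E|u|,\qquad \Delta^2=(\rho^*-\bar\rho(f_0))^2+\sum_{k,j}p_{kj}\operatorname{dist}(D_{kj}(f_0),J_{kj})^2.$$

If the overall rate is unchanged, then $|I(f^*)-\varepsilon|\le I(f_0)$. So when $f_0$ is nearly fair, $\varepsilon$ measures the disparity that the correction creates.

### 3.2 The Form of the Correction

A function on cells is *additive* if it is a sum of functions of single features. Relative to a base cell $b$, it can be written uniquely as
$$h(a)=h(b)+\sum_k w_{k,a_k}(h),\qquad w_{k,b_k}(h)=0.$$
We call the $w_{kj}(h)$ its *weights*, and put
$$\|h\|_*^2=(\mathbb Eh)^2+\sum_{k,j}p_{kj}w_{kj}(h)^2.$$
We say that $h$ *follows* $\ell$ if each weight of $h$ is either zero or has the same strict sign as the corresponding weight of $\ell$.

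**Lemma 1.** There are a base cell $b$ and a nowhere zero additive function $\ell$ with $u\ell\ge0$ and the following property. With $\sigma=\operatorname{sign}\ell$, every additive $h$ that follows $\ell$ satisfies
$$\varepsilon\le\mathbb E(1-\sigma h)_++\Delta\|h\|_*.\tag{4}$$

To bound the displacement, it therefore suffices to reproduce the sign of $\ell$ with small hinge loss and small norm. The next lemma is a converse, and supplies all our examples.

**Lemma 2.** Fix $\pi$ and an additive $\ell$ with $\mathbb E\ell=0$. Let $|u|\le1/4$, with $u\ell>0$ wherever $u\ne0$. Let $|v|\le1/8$, with $\mathbb E[v\mid A_k]=\mathbb E[u\mid A_k]$ for all $k$. Suppose that $\delta=0$, or that the features are independent and $\delta\le1/(8K)$. Then there is a DP problem in which (2) has a unique solution $f^*$, and
$$\rho(f^*)-\rho(f_0)=u\quad\pi\text{-a.s.},\qquad \mathrm{MD}(f_0)\le K\delta+\|v-\mathbb Ev\|_\infty,\qquad \Delta\le\sqrt{K+1}\,\|v\|_\infty.$$

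**Remark 1.** The overall rate cannot be left out of $\Delta$. Take independent $A_1\sim\mathrm{Bern}(1/2+t)$ and $A_2\sim\mathrm{Bern}(1/2)$, with $t>0$ small. Apply Lemma 2 with $\delta=0$ and
$$\ell=a_2-a_1+t,\qquad u=\tfrac18\mathbb 1[a_1=a_2],\qquad v=\tfrac1{16}+\tfrac t8(2a_2-1).$$
Then $\mathrm{MD}(f_0)\le t/8$, while $I(f^*)\ge1/16-t/8$. This disparity comes with a visible change of $1/16$ in the overall rate. In all the examples below, the overall rate does not change.

## 4 Gerrymandering by Bayes-Optimal Fair Classifiers

The guarantees in this section hold for every notion in Table 2 and every specification (3). The examples are DP instances of (2).

### 4.1 Independent Features

Our main result does not depend on the number of features or on the distribution of $\eta$.

**Theorem 1 (Dimension-Free Bound).** If the features are $\alpha$-independent and $\varepsilon>0$, then
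$$\Delta\ge N^{-9N},\qquad N=\left\lceil\frac1\alpha\log\frac{80}{\varepsilon}\right\rceil.$$

The proof first shows that, at the relevant scale, all weights of $\ell$ are close to signed sums of fewer than $N$ numbers. We vary these numbers to minimize the norm while preserving signs on typical cells. Fourier analysis and the pigeonhole principle then show that a small multiple of the minimizer is close to an integer-valued function. Minimality forces that function to be orthogonal to the minimizer, and this bounds the norm.

**Corollary 1 (Approximate Intersectional Fairness Is Preserved).** Let the features be $\alpha$-independent. Suppose $\rho^*=\bar\rho(f_0)$ and $0\in J_{kj}$ for all $k,j$. The latter holds for mean difference and mean ratio at every tolerance. If $I_0=I(f_0)\in(0,e^{-3}]$, then
$$I(f^*)\le133\,I_0^{\,\alpha/(18\log\log(1/I_0))}.$$

Both the factor $\alpha$ and the iterated logarithm are necessary.

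**Theorem 2 (Sharpness).** There are absolute constants $\kappa,\beta_0>0$ with the following property. Let $q\ge2$, $0<\beta\le\beta_0$ and $r=q\log(1/\beta)$. There is a problem with independent uniform $q$-ary features and $\delta=0$ in which
$$\Delta\le r^{-\kappa r},\qquad \mathrm{MD}(f_0)\le r^{-\kappa r},\qquad \varepsilon\ge\beta,\qquad I(f^*)\ge\beta.$$

In these examples, $I(f^*)\ge I_0^{\,C/(q\log\log(1/I_0))}$ for an absolute constant $C$. This matches Corollary 1 with $\alpha=1/q$.

### 4.2 Two Features versus Three

An exponential dependence on the number of categories first appears at three features.

**Theorem 3.**

(a) If $K=2$, then $\varepsilon\le4\min(q_1,q_2)\Delta$. If the two features are independent, then also $\varepsilon\le6\sqrt\Delta$.

(b) Let $q\ge24$ and $0\le\delta\le1/32$. There is a problem with three independent uniform $q$-ary features in which
$$\Delta\le2^{-q/18},\qquad \mathrm{MD}(f_0)\le3\delta+2^{-q/18},$$
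and yet $|\rho_a(f^*)-\bar\rho(f^*)|\ge1/8$ on cells of total mass at least $1/3000$. On these cells $|u|=1/4$.

### 4.3 Dependent Features

Without independence, the number of features matters. Overlap reduces its effect from superexponential to polynomial at fixed $\varepsilon$.

**Theorem 4.**

(a) For every $\pi$, with $n=1+\sum_k(q_k-1)$,
$$\varepsilon\le2Kn(K+1)^{n/2}\Delta.$$
For large $K$, there are problems with $K$ binary features, $\delta=0$ and $\varepsilon=1/8$ in which $\Delta$ and $\mathrm{MD}(f_0)$ are at most $K^{-(1/2-o(1))K}$.

(b) Under $\alpha$-overlap, if $\varepsilon>0$ and $m=\lfloor\alpha^{-2}\log(4/\varepsilon)\rfloor+2$, then
$$\Delta\ge\varepsilon(4mK)^{-m}.$$
For small $\beta$ and $K\ge\log^3(1/\beta)$, there are problems with $K$ binary features, $\frac1{11}$-overlap, $\delta=0$ and $\varepsilon\ge\beta$ in which $\Delta$ and $\mathrm{MD}(f_0)$ are at most $K^{-\Omega(\log(1/\beta))}$.

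Part (a) with $K=3$ shows that the exponential rate in Theorem 3(b) is optimal up to its constant.

## 5 Conclusion

Enforcing marginal fairness optimally can turn a classifier that is almost perfectly fair on every intersection into one that is clearly unfair. For independent features, this effect has a bound that does not depend on how many features there are. It is governed by the rarity of their categories, and it is already exponential in the number of categories when there are three features. For dependent features the number of features also matters, and we have determined how in the binary case.

# Appendix

## A Related Work

**Marginal and intersectional fairness.** Kearns et al. (2018) and Yang et al. (2020) give examples separating the two requirements. Molina and Loiseau (2022) bound the intersectional unfairness of a given classifier using marginal quantities and measures of dependence. We instead use the optimality of the classifier, and bound the change caused by the constraints. The additive form in Lemma 1 corresponds to the characterization in Appendix B of Yang, Huang and Chang (2025). We prove it directly because we need the signs of the multipliers.

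**Threshold functions.** Chow (1961) showed that a linear threshold function is determined by its Fourier coefficients of degree at most one. Goldberg (2006), O'Donnell and Servedio (2011) and De et al. (2014) made this quantitative. The last is the strongest published version we know. Håstad (1994) and Alon and Vũ (1997) constructed the extremal binary examples. The case $q=2$ of Theorem 2 and the example in Theorem 4(a) rest directly on those constructions. The joint dependence on $q$ and $\varepsilon$ needs the additional chaining in Appendix C.5.

**Discrete tomography.** Additive sets are determined by their axis projections (Fishburn et al., 1991). For planar lattice sets, stability for two directions and instability for three are known (van Dalen, 2009; Alpers and Gritzmann, 2006). Theorem 3 is an analogue in which the instability affects a fixed share of a product measure.

**Techniques.** Scaling a linear form by its concentration near zero follows Servedio (2007). Lemma 3 adapts the dissociated-set argument of Tao and Vu (2009), and the Fourier step follows Halász (1977). Frank and Tardos (1987) used Diophantine approximation to preserve signs with small weights. The inequality in Theorem 4(a) is the determinant argument of Muroga et al. (1961). The new step is the minimum-norm argument in Lemma 6, which loses only a factor polynomial in $N$ per generator.

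## B Extension: The Optimal Quantitative Chow Theorem

Give $\{-1,1\}^K$ the uniform law. Let $d_{\rm Chow}(F,G)$ be the Euclidean distance between the vectors $(\mathbb EF,\mathbb EFA_1,\dots,\mathbb EFA_K)$ and $(\mathbb EG,\mathbb EGA_1,\dots,\mathbb EGA_K)$.

**Corollary 2.** Let $F$ be a linear threshold function and $0<\varepsilon\le1/10$.

(a) If $G$ takes values in $[-1,1]$ and $\mathbb E|F-G|\ge2\varepsilon$, then $d_{\rm Chow}(F,G)\ge\varepsilon^{O(\log\log(1/\varepsilon))}$.

(b) Outside a set of measure $2\varepsilon$, $F$ agrees with a threshold function whose coefficients are integers with Euclidean norm at most $\sqrt K(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$.

*Proof.* Write $F=\operatorname{sign}\ell$ with $\ell$ nowhere zero, and take $h$ from Lemma 6 below with $\alpha=1/2$. For $u=(F-G)/2$ we have $u=F|u|$ and $|u|\le1$. Hence
$$\varepsilon/2\le\mathbb E[uh]\le\tfrac12d_{\rm Chow}(F,G)\|h\|_2,$$
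which gives (a).

For (b), Markov's inequality gives $\pi(Fh<1/2)\le\varepsilon$. Let $L=\sqrt{(K+1)/\varepsilon}$, and round the coefficients of $Lh$ to integers. The rounding error has second moment at most $(K+1)/4$. Its absolute value is therefore below $L/2$ outside a set of measure $\varepsilon$. ∎

De et al. (2014) obtain both statements with $\log^2(1/\varepsilon)$ in place of $\log\log(1/\varepsilon)$. The new dependence on $\varepsilon$ is optimal. For (a), take $F=\operatorname{sign}\ell$ and $G=F-u$ in the construction for Theorem 2 with $q=2$. For (b), use Håstad's function on $n$ variables, which needs integer weights of size $n^{\Omega(n)}$, with $2\varepsilon<2^{-n}$ and $n=\Theta(\log(1/\varepsilon))$.

## C Proofs

### C.1 Proof of Lemma 1

For numbers $t_a\in[0,1]$, let
$$f^t(x,a)=(1-t_a)f^*(x,a)+t_af_0(x,a).$$
Its cell rates are $\rho_a(f^*)-t_au(a)$. By (1), its risk is $R(f^*)-\sum_at_ag_a$, where $g_a\ge0$, and $g_a>0$ whenever $u(a)\ne0$. So $t=0$ solves the finite linear program obtained by restricting (3) to these classifiers.

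Linear programming duality gives a multiplier $\lambda_0$ for $\bar\rho$ and multipliers $\lambda_{kj}$ for $p_{kj}D_{kj}$ with two properties.

- The additive function $\ell(a)=\lambda_0+\sum_{k,j}\lambda_{kj}(\mathbb 1[a_k=j]-p_{kj})$ satisfies $\pi(a)u(a)\ell(a)\ge g_a$ for all $a$.
- If $\lambda_{kj}>0$, then $D_{kj}(f^*)$ is the left endpoint of $J_{kj}$. If $\lambda_{kj}<0$, it is the right endpoint.

Thus $u\ell>0$ wherever $u\ne0$. Adding a small constant makes $\ell$ nowhere zero and preserves this.

Choose $b_k$ to minimize $|\lambda_{kj}|$ over $j$. A nonzero weight $w_{kj}(\ell)=\lambda_{kj}-\lambda_{k,b_k}$ then has the sign of $\lambda_{kj}$. So, if $h$ follows $\ell$,
$$\begin{aligned}\mathbb E[uh]&=\mathbb Eh\,\mathbb Eu+\sum_{k,j}p_{kj}w_{kj}(h)\big(D_{kj}(f^*)-D_{kj}(f_0)\big)\\&\le|\mathbb Eh|\,|\mathbb Eu|+\sum_{k,j}p_{kj}|w_{kj}(h)|\operatorname{dist}(D_{kj}(f_0),J_{kj})\le\Delta\|h\|_*.\end{aligned}$$
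The last step is the Cauchy–Schwarz inequality. Finally, $u=\sigma|u|$ and $|u|\le1$ imply $|u|\le(1-\sigma h)_++uh$. Taking expectations gives (4). ∎

### C.2 Proof of Lemma 2

Write $\ell=\sum_k\ell_k(A_k)$ with each $\ell_k$ centered. Let $\xi_k$ minimize $\mathbb E[\ell_k\xi_k]$ among centered functions of $A_k$ bounded by $\delta$ in absolute value. Put
$$\rho^0=\tfrac12+\sum_k\xi_k-v\in[\tfrac14,\tfrac34],\qquad\rho^1=\rho^0+u\in[0,1].$$
Under either hypothesis on $\delta$, the marginal gaps of $\rho^1$ are $\xi_k(j)$. Every $f$ feasible for (2) therefore satisfies
$$\mathbb E[\ell\rho(f)]=\sum_k\mathbb E[\ell_k(A_k)D_{k,A_k}(f)]\ge\mathbb E[\ell\rho^1].\tag{5}$$

Scale $\ell$ so that $|\ell|<\min(c,1-c)$. In cell $a$, let $X$ take three values, with probabilities $\min(\rho^0_a,\rho^1_a)$, $|u(a)|$ and the remainder. On these values let $\eta$ equal $1$, $c-\ell(a)/2$ and $0$, respectively. Then $P(\eta=c)=0$, and $f_0$ has rates $\rho^0$.

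The unique minimizer of $R(f)-\mathbb E[\ell\rho(f)]$ is $\mathbb 1[\eta-c+\ell>0]$, whose rates are $\rho^1$. It is feasible, so by (5) it is the unique solution of (2).

The bound on $\mathrm{MD}(f_0)$ follows from the formula for $\rho^0$. Also,
$$\Delta^2\le(\mathbb Eu)^2+\sum_k\operatorname{Var}\mathbb E[u\mid A_k]\le(K+1)\|v\|_\infty^2.\qquad∎$$

### C.3 Helper Lemmas

**Lemma 3 (Few Generators).** Let $\ell$ be additive, let $b$ be a base cell, and suppose $\pi(|\ell|\le1)\ge\theta>0$. Then
$$\ell=e+\sum_{i=0}^d\gamma_i^0s_i,$$
where $s_0\equiv1$, and $e,s_1,\dots,s_d$ are additive and vanish at $b$. The weights of $e$ lie in $[-2,2]$, and those of each $s_i$ lie in $\{-1,0,1\}$. Under $\alpha$-independence, $d\le\alpha^{-1}\log(1/\theta)$. Under $\alpha$-overlap, $d\le\alpha^{-2}\log(1/\theta)$.

*Proof.* Choose a maximal set $S$ of pairs $(k,j)$, $j\ne b_k$, such that every nontrivial $\{-1,0,1\}$-combination of their weights exceeds $2$ in absolute value. Call these weights $\gamma^0_1,\dots,\gamma^0_d$, and put $\gamma_0^0=\ell(b)$. By maximality, every weight of $\ell$ is within $2$ of a $\{-1,0,1\}$-combination of $\gamma^0_1,\dots,\gamma^0_d$. The coefficients define the weights of the $s_i$, and the errors define those of $e$.

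To bound $d$, let $S_k=\{b_k\}\cup\{j:(k,j)\in S\}$ and $n_k=|S_k|-1$, so that $\sum_kn_k=d$. Call two cells equivalent if, for each $k$, their $k$th coordinates are equal or both lie in $S_k$. The values of $\ell$ at distinct equivalent cells differ by more than $2$. So each equivalence class contains at most one cell with $|\ell|\le1$.

Under independence, summing the largest probability in each class gives
$$\theta\le\prod_k\Big(\sum_{j\notin S_k}p_{kj}+\max_{j\in S_k}p_{kj}\Big)\le\prod_k(1-\alpha n_k)\le e^{-\alpha d}.$$

Under overlap, condition on the class and reveal the coordinates lying in their sets $S_k$ one at a time. Each of the $n_k+1$ possible values has conditional probability at least $\alpha$. Hence
$$\theta\le\mathbb E\prod_k\big(1-\alpha n_k\mathbb 1[A_k\in S_k]\big)\le\prod_k(1-\alpha^2n_k)\le e^{-\alpha^2d}.$$
The second inequality uses $\pi(A_k\in S_k\mid A_1,\dots,A_{k-1})\ge\alpha$. ∎

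**Lemma 4 (Small Solutions).** Consider a solvable finite system of linear equations and weak inequalities in $n$ unknowns. Suppose its rows are integer vectors of Euclidean norm at most $\Lambda$, where $\Lambda\ge1$, and its right-hand sides have absolute value at most $H$. Then it has a solution with $\|x\|_\infty\le n\Lambda^{n-1}H$.

*Proof.* A minimal face of the solution set is an affine space defined by a subsystem of equalities. Choose a maximal invertible square submatrix of that subsystem, and set the other unknowns to zero. The determinant is a nonzero integer. Each cofactor is at most $\Lambda^{n-1}$ in absolute value, by Hadamard's inequality. Cramer's rule gives the bound. ∎

**Lemma 5 (Alon and Vũ, 1997).** The largest absolute value of an entry of the inverse of an invertible $m\times m$ matrix with entries in $\{0,1\}$ is $m^{(1/2+o(1))m}$.

### C.4 Proof of Theorem 1 and Corollary 1

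**Lemma 6 (Small Hinge Loss with Small Norm).** Let the features be $\alpha$-independent, and fix a base cell $b$. Let $\ell$ be additive and nowhere zero, with sign $\sigma$. Let $0<\varepsilon\le1$ and $N=\lceil\alpha^{-1}\log(80/\varepsilon)\rceil$. Then some additive $h$ follows $\ell$ and satisfies
$$\mathbb E(1-\sigma h)_+\le\varepsilon/2,\qquad\|h\|_2\le N^{8N}.$$

*Proof.* We will use $N\ge9$, $\alpha N\ge4$ and $\varepsilon\ge80e^{-N/2}$.

*Step 1: a space of low dimension.* Rescale $\ell$ so that
$$\pi(|\ell|<1)\le\varepsilon/4\le\pi(|\ell|\le1).$$
Apply Lemma 3 with $\theta=\varepsilon/4$. Then $d\le N-\alpha^{-1}\log20\le N-2$. So $V=\operatorname{span}(e,s_0,\dots,s_d)$ has dimension at most $N$. Define the set of typical cells
$$\mathcal T=\{a:|v(a)|\le N^3\|v\|_2\text{ for all }v\in V\}.$$

Let $v\in V$ have $\|v\|_2=1$, and write $v=\mathbb Ev+\sum_kv_k(A_k)$ with each $v_k$ centered. Then $|v_k|\le\|v_k\|_2/\sqrt\alpha$ and $\sum_k\|v_k\|_2^2\le1$. Hoeffding's inequality gives
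$$\pi(|v|>1+N^2)\le2e^{-\alpha N^4/2}\le2e^{-2N^3}.$$
Apply this to an orthonormal basis of $V$. Since $\sqrt N(1+N^2)\le N^3$, we obtain
$$\pi(\mathcal T^c)\le2Ne^{-2N^3}\le\varepsilon/8.\tag{6}$$

*Step 2: the choice of $h$.* Among the functions $h=e+\sum_{i=0}^d\gamma_is_i$ with real $\gamma_i$, minimize $\|h\|_2$ subject to three conditions:

1. $h$ follows $\ell$.
2. $h(a)=\ell(a)$ for all $a\in\mathcal T$ with $|\ell(a)|\le1$.
3. $\sigma(a)h(a)\ge1$ for all other $a\in\mathcal T$.

These conditions define a closed polyhedron containing $\ell$, so a minimizer $h$ exists. By condition 2 and (6), $\pi(|h|\le1)\ge\varepsilon/8$.

*Step 3: many multiples of $h$ have nearly integer weights.* Let
$$\varphi(t)=\mathbb E\,e^{2\pi\mathrm i\,th},\qquad\psi(t)=\sum_{k,j}\operatorname{dist}(tw_{kj}(h),\mathbb Z)^2.$$
In this step, $\pi$ inside an exponential or trigonometric expression is the usual constant. By independence,
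$$|\varphi(t)|^2=\prod_k\Big[1-\sum_{j,j'}p_{kj}p_{kj'}\big(1-\cos2\pi t(w_{kj}(h)-w_{kj'}(h))\big)\Big].$$
Keep only the pairs containing $b_k$, and use $1-\cos2\pi x\ge8\operatorname{dist}(x,\mathbb Z)^2$. This gives $|\varphi(t)|\le e^{-8\alpha^2\psi(t)}$.

On the other hand, the function
$$\int_{-1/2}^{1/2}(1-2|t|)e^{2\pi\mathrm i\,tx}\,dt=\frac12\Big(\frac{\sin(\pi x/2)}{\pi x/2}\Big)^2$$
is nonnegative and is at least $1/5$ for $|x|\le1$. Hence $\int_{-1/2}^{1/2}|\varphi(t)|\,dt\ge\varepsilon/40$. The set
$$B=\{t\in[-\tfrac12,\tfrac12]:|\varphi(t)|\ge\varepsilon/80\}$$
therefore has measure at least $\varepsilon/80$. For $t\in B$,
$$\psi(t)\le\frac{\log(80/\varepsilon)}{8\alpha^2}\le\frac{N^2}8.$$

*Step 4: one multiple of $h$ is very close to an integer-valued function.* Map $t\in B$ to the point of the unit cube with coordinates $t+\frac12$ and the fractional parts of $t\gamma_1,\dots,t\gamma_d$. Divide the cube into subcubes of side $1/(8N)$. Some subcube has a preimage of measure at least $(\varepsilon/80)(8N)^{-N}$. Subtract one fixed element of this preimage from all its elements, and call the resulting set $B'$.

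Each $t\in B'$ satisfies $|t|\le1/(8N)$, and each $t\gamma_i$ with $i\ge1$ is within $1/(8N)$ of an integer $n_i(t)$. Since $\sqrt\psi$ is even and subadditive, also $\psi(t)\le N^2/2$. Define
$$z_t=\sum_{i=0}^dn_i(t)s_i,\qquad y_t=th-z_t\in V,$$
choosing the integer $n_0(t)$ so that $|\mathbb Ey_t|\le1/2$. The function $z_t$ is integer-valued.

Every weight of $y_t$ has absolute value at most $(d+2)/(8N)<1/2$. Therefore
$$w_{kj}(z_t)\text{ is the integer nearest to }tw_{kj}(h).\tag{7}$$
It follows that $\operatorname{Var}y_t\le\sum_{k,j}w_{kj}(y_t)^2=\psi(t)\le N^2/2$, and so $\|y_t\|_2\le N$.

By the usual volume argument, the ball of radius $N$ in $V$ is covered by at most $(17N^4)^N$ balls of radius $1/(8N^3)$. One of them contains $y_t$ for a set of $t\in B'$ of measure at least
$$(\varepsilon/80)(136N^5)^{-N}\ge(225N^5)^{-N}\ge N^{-8N}.$$
Choose $t_1,t_2$ in that set with $\tau=t_1-t_2\ge N^{-8N}/2$, and put $z=z_{t_1}-z_{t_2}$. Then
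$$\tau\le\frac1{8N},\qquad\|\tau h-z\|_2\le\frac1{4N^3}.\tag{8}$$

*Step 5: minimality.* By (8), $|\tau h-z|\le1/4$ on $\mathcal T$. If $a\in\mathcal T$ and $|h(a)|\le1$, then $|z(a)|<1$, and so $z(a)=0$. If $w_{kj}(h)=0$, then $w_{kj}(z)=0$ by (7).

Thus adding a multiple of $z$ changes no constraint of Step 2 that holds with equality at $h$. Since $z\in\operatorname{span}(s_0,\dots,s_d)$, the function $h+xz$ is feasible for all sufficiently small real $x$. Minimality gives $\mathbb E[hz]=0$. Hence
$$\tau\|h\|_2^2=\mathbb E[h(\tau h-z)]\le\frac{\|h\|_2}{4N^3},$$
and $\|h\|_2\le N^{8N}$.

It remains to bound the hinge loss. On $\mathcal T$ it vanishes where $|\ell|\ge1$ and is at most $1$ elsewhere, so $\mathcal T$ contributes at most $\varepsilon/4$. By (6), the contribution of $\mathcal T^c$ is at most
$$\pi(\mathcal T^c)+\|h\|_2\sqrt{\pi(\mathcal T^c)}\le2N^{8N}\sqrt{2N}\,e^{-N^3}\le e^{-N}\le\varepsilon/4.\qquad∎$$

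**Proof of Theorem 1.** Apply Lemma 6 to the $\ell$ and $b$ of Lemma 1. The variable $W=w_{k,A_k}(h)$ vanishes with probability at least $\alpha$. The Cauchy–Schwarz inequality then gives $\operatorname{Var}W\ge\alpha\mathbb EW^2$, and hence $\|h\|_*\le\|h\|_2/\sqrt\alpha$. By (4),
$$\Delta\ge\tfrac12\varepsilon\sqrt\alpha\,N^{-8N}\ge N^{-9N}.\qquad∎$$

**Proof of Corollary 1.** By independence,
$$\Delta^2\le\sum_k\operatorname{Var}\mathbb E[\rho_A(f_0)\mid A_k]\le\operatorname{Var}\rho_A(f_0)\le I_0.$$
Assume $\varepsilon>0$, and put $L=\log(1/I_0)\ge3$. Theorem 1 gives $N\log N\ge L/18$, so $N\ge L/(18\log L)$. The definition of $N$ gives $\varepsilon\le80e^{-\alpha(N-1)}\le132e^{-\alpha N}$. The claim follows from $I(f^*)\le I_0+\varepsilon$, which also covers $\varepsilon=0$. ∎

### C.5 Proof of Theorem 2

An *attribute* is the indicator that a feature lies in a chosen set of categories. Different attributes use different features. We put signed masses on a few attribute patterns so that almost all marginal totals cancel.

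*Stages.* A *stage* is an invertible zero–one matrix $G$ with a distinguished *output row* and *entry column*. Its rows are attributes and its columns are patterns. Let $\zeta$ solve $G\zeta=\mathbf e_{\rm out}$, where $\mathbf e_{\rm out}$ is the unit vector of the output row. We require $|\zeta|$ to attain its maximum $\chi$ at the entry column. We use two kinds of stage.

- A *small stage* has four rows and columns $\{1,2,3\}$, $\{2,4\}$, $\{3,4\}$, $\{4\}$. With output row $1$, we have $\zeta=(1,-1,-1,2)$ and $\chi=2$.
- A *large stage* has size $m$ and $\chi\ge m^{m/3}$. It exists for large $m$ by Lemma 5.

Put $n=\lfloor r/20\rfloor$ and $m=\lfloor n/\log_2q\rfloor-1$. If $\beta_0$ is small, then $n\ge q$, $n$ is large, and $\sqrt n\le m\le n$.

Place $n$ small stages and then $\lfloor n/m\rfloor$ large stages along a block diagonal. For each $t>1$, add a one in the entry column of stage $t$ and the output row of stage $t-1$. The resulting matrix is block triangular, hence invertible. Finally, add an *idle* attribute that is zero in every column.

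*Probabilities.* Give the attributes of small stage $t$ probability $\lceil q2^{-1-t/3}\rceil/q$, and all other attributes probability $1/q$. These probabilities are at most $2/3$, and they sum to at most $8+(5n+1)/q$. Since $1-x\ge e^{-2x}$ on $[0,2/3]$, the zero pattern has probability
$$p_0\ge e^{-17}\sqrt\beta.$$
A column of small stage $t$ has at most three ones, so its probability is at least $p_02^{-3-t}$. A column of a large stage has probability at least $p_0q^{-m-1}\ge p_02^{-n}$.

*Masses.* Put masses proportional to $\zeta$ on the columns of each stage. Give the first entry column mass $p_0/64$. Give each later entry column the mass that cancels the total in the preceding output row.

The largest absolute mass then drops by a factor $\chi$ after each stage. Every row total is zero except that of the last output row, whose absolute value is at most
$$m^{-m\lfloor n/m\rfloor/3}\le m^{-n/6}\le n^{-n/12}.$$
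Give the zero pattern the mass that makes the grand total zero. Its absolute value is at most $(8+n2^{-n})p_0/64\le p_0/4$.

Let $u(a)$ be the mass of the pattern of $a$ divided by the probability of that pattern. The absolute masses are at most $p_02^{-5-t}$ in small stage $t$ and at most $p_02^{-6-n}$ in the large stages. Hence, for small $\beta_0$,
$$|u|\le1/4,\qquad\mathbb Eu=0,\qquad\mathbb E|u|\ge p_0/64\ge2\beta.$$

*Conclusion.* The columns and the zero pattern are affinely independent. So some affine function $\ell$ of the attributes has the sign of $u$ wherever $u\ne0$. Choose the coefficient of the idle attribute to make $\mathbb E\ell=0$.

Let $v=\sum_k\mathbb E[u\mid A_k]$. Only the last output attribute contributes, so $\|v\|_\infty\le qn^{-n/12}$. Since $K\le5n+1$ and $q\le n$, Lemma 2 gives the bounds on $\Delta$ and $\mathrm{MD}(f_0)$. Finally, $I(f^*)\ge2\beta-r^{-\kappa r}\ge\beta$. ∎

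### C.6 Proof of Theorem 3

**(a)** Write the function of Lemma 1 as $\ell(i,j)=x_i-y_j$, and assume $q_1\le q_2$. Let $H(t)$ count the distinct values $x_i\le t$. The function
$$h(i,j)=2H(x_i)-2H(y_j)-1$$
follows $\ell$ and has $\sigma h\ge1$. Its values and weights are at most $2q_1$ in absolute value, so $\|h\|_*\le4q_1$. Now apply (4).

For independent features, let $F(x)=\pi(y_{A_2}<x)+\frac12\pi(y_{A_2}=x)$. For $t>0$, put
$$h(i,j)=\big(F(x_i)-F(y_j)\big)/t.$$
This function follows $\ell$, and it satisfies $\sigma h\ge0$ and $\|h\|_*\le2/t$.

The distinct values of $y_j$ partition $[0,1]$ into intervals whose lengths are their probabilities and whose midpoints are the $F(y_j)$. Since $\ell$ is nowhere zero, each $F(x_i)$ is an endpoint of this partition. An interval whose midpoint is within $t$ of $F(x_i)$ lies within $2t$ of it. By independence, the hinge loss is at most $4t$. So (4) gives $\varepsilon\le4t+2\Delta/t$, and optimizing over $t$ gives $\varepsilon\le6\sqrt\Delta$.

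**(b)** Let $T=\lfloor q/12\rfloor$. In each feature, choose disjoint blocks of categories labeled $(t,s)$, for $1\le t\le T$ and $s=\pm1$. Block $(t,s)$ has $\lceil2^{-(t-1)/3}T\rceil$ categories; write $\alpha_t$ for its probability. The blocks use fewer than $12T\le q$ categories, so each feature has a spare category. Also $1/18\le\alpha_1\le1/12$.

Let $\mu_t=2^{-t}\alpha_1^3/4$. For each sign $s$, assign signed masses to products of blocks as follows.

- The product with all three features in $(1,s)$ gets mass $s\mu_0$.
- For $1\le t<T$, each of the three products with one feature in $(t+1,s)$ and the other two in $(t,-s)$ gets mass $s\mu_t$.

On each product, let $u$ be its mass divided by its probability, and let $u=0$ elsewhere. Since $\alpha_{t+1}^3\ge4\mu_t$, we have $|u|\le1/4$. Equality holds on the two products of the first kind, whose total probability is $2\alpha_1^3\ge1/3000$. By symmetry, $\mathbb Eu=0$.

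Let a category in block $(t,s)$ contribute $s3^t$ to $\ell$. Since $3^{t+1}>2\cdot3^t$, we have $u\ell>0$ wherever $u\ne0$. Choose the contributions of the spare categories to make $\mathbb E\ell=0$.

For $t<T$, the marginal total on block $(t,s)$ of any feature is $s\mu_{t-1}-2s\mu_t=0$. For $t=T$, it is $s\mu_{T-1}$. So $v=\sum_k\mathbb E[u\mid A_k]$ satisfies
$$\|v\|_\infty\le\frac{3\mu_{T-1}}{\alpha_T}\le\frac34\alpha_1^2\,2^{-2(T-1)/3}\le\frac{2^{-q/18}}{64}.$$
Lemma 2 gives the bounds on $\Delta$ and $\mathrm{MD}(f_0)$. On the two products of the first kind, the disparity of $f^*$ is at least $\frac14-\frac3{32}-\frac1{64}\ge\frac18$. ∎

### C.7 Proof of Theorem 4

**The inequalities.** If $h(b)$ and all weights of $h$ are at most $W$ in absolute value, then $\|h\|_*\le2KW$.

For (a), require that $h$ follow $\ell$ and that $\sigma h\ge1$ on every cell. This is a linear system in $n$ unknowns, and a large multiple of $\ell$ solves it. Its rows have norm at most $\sqrt{K+1}$. Lemma 4 gives a solution with $W\le n(K+1)^{n/2}$. Now apply (4).

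For (b), scale $\ell$ as in Step 1 of Lemma 6, and apply Lemma 3 with $\theta=\varepsilon/4$. Then $d+2\le m$, $|e|\le2K$ and $|s_i|\le K$. Write $s=(s_0,\dots,s_d)$, and seek $h=e+\gamma\cdot s$ that follows $\ell$ and satisfies, for each cell $a$:

- $\gamma\cdot s(a)=\gamma^0\cdot s(a)$ if $|\gamma^0\cdot s(a)|\le2K+1$;
- $\sigma(a)\,\gamma\cdot s(a)\ge2K+1$ otherwise.

The vector $\gamma^0$ is a solution. Every solution has $h(a)=\ell(a)$ or $\sigma(a)h(a)\ge1$ at each cell, so its hinge loss is at most $\varepsilon/4$.

Lemma 4 applies with $\Lambda=K\sqrt{d+1}$ and $H=3K$. It gives a solution with $W\le3K^{d+1}(d+1)^{d/2+2}$. By (4),
$$\varepsilon\le8K^{d+2}(d+1)^{d/2+2}\Delta\le(4mK)^m\Delta.$$

**The examples.** Let $U$ be the uniform law on $\{0,1\}^K$. Suppose $\pi\ge U/2$ and $\mathbb Eu=0$, and put $\nu_k=\mathbb E[uA_k]$. The function
$$v(a)=\frac{U(a)}{\pi(a)}\sum_k2\nu_k(2a_k-1)\tag{9}$$
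has the same marginal totals as $u$, and $\|v\|_\infty\le4\sum_k|\nu_k|$.

For (a), take one stage of size $K-1$ attaining the maximum $\chi$ in Lemma 5, together with an idle feature. As in Appendix C.5, put masses proportional to $\zeta$ on its columns and balance them at the zero pattern. Normalize this signed measure $\mu$ so that $\sum_a|\mu(a)|=1/8$. Put $\pi=4|\mu|+U/2$ and $u=\mu/\pi$. Then
$$|u|\le1/4,\qquad\mathbb E|u|=1/8,\qquad\sum_k|\nu_k|\le1/(8\chi).$$
Choose $\ell$ as in Appendix C.5, and apply Lemma 2 with (9).

For (b), let $d=\lfloor\frac13\log_2(1/\beta)\rfloor$ and $M=\lfloor(K-1)/(4d)\rfloor$. For small $\beta$, we have $M\ge\sqrt K$. Form $d$ blocks of $4M$ features each, and designate one remaining feature as idle. Let $y(a)\in\mathbb Z^d$ list the block sums minus $2M$. Consider the affinely independent points
$$y^0=0,\qquad y^1=\mathbf e_1,\qquad y^t=\mathbf e_t+M\mathbf e_{t-1}\quad(2\le t\le d).$$
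Let $\pi_t(a)\propto10^{-\|y(a)-y^t\|_1}$, and put
$$\pi=\frac U2+\frac1{2(d+1)}\sum_{t=0}^d\pi_t.$$
Flipping one feature changes $\pi(a)$ by a factor of at most $10$. So the features have $\frac1{11}$-overlap.

For $M\le s\le3M$ and all $j$, we have $\binom{4M}{s+j}\le3^{|j|}\binom{4M}s$. Under $\pi_t$, the blocks are independent, and each has its target sum with probability at least $(1+2\sum_{j\ge1}0.3^j)^{-1}\ge1/2$. The event $E_t$ that $y=y^t$ and the idle feature is zero therefore has
$$\pi(E_t)\ge\frac{2^{-d-2}}{d+1}.$$

Define the masses
$$\mu_1=\frac{2^{-d-4}}{d+1},\qquad\mu_t=(-1/M)^{t-1}\mu_1\quad(1\le t\le d),\qquad\mu_0=-\sum_{t=1}^d\mu_t.$$
Put $u=\mu_t/\pi(E_t)$ on $E_t$, and $u=0$ elsewhere. Then $|u|\le1/4$, $\mathbb Eu=0$, and $\mathbb E|u|\ge\mu_1\ge\beta$ for small $\beta$.

By symmetry, a feature in block $i<d$ has $\nu_k=(\mu_i+M\mu_{i+1})/(4M)=0$. Features outside the blocks also have $\nu_k=0$. Hence
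$$\sum_k|\nu_k|=|\mu_d|\le\mu_1K^{-(d-1)/2}.$$
Choose an affine function of $y$ with the signs of the masses, and add a multiple of the idle feature to center it. Lemma 2 with (9) completes the proof. ∎

## D Limitations and Future Directions

These are population-level results for attribute-aware classifiers. They control the average intersectional disparity, so a rare cell may still be affected strongly. We have not optimized the constants, and the dependence on $\alpha$ in Theorem 4(b) may not be optimal.

In our examples, the individuals whose decisions change have scores very close to $c$. By (1), this is unavoidable whenever many decisions change at little cost in risk. The examples therefore describe what can happen in the absence of a margin condition.

Our proofs do not cover attribute-blind classifiers, composite notions such as Equalized Odds, or constraints on pairs of features. In the last case the additive function $\ell$ becomes quadratic, and Lemma 6 would need a counterpart for quadratic threshold functions.
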